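\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\TV}{\operatorname{TV}}

\title{Sharp Thresholds for Learning Causal Graphs from\\ Hard and Soft Interventions}
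\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of a causal graph can be learned depends on how the system is perturbed. With latent confounders, hard interventions can reveal structure that soft interventions miss. We determine when this advantage appears in a random causal graph, and how many hard interventions are then required. The graph has $n$ variables, directed edge probability $p\to0$ and confounding probability $q=O(p)$. For learning from conditional independences and do-calculus invariances, the critical size is $M_1=1/q+\log(1/p)/p$. For nonparametric learning from the full distributions of continuous variables, it is the larger root $M_2$ of $qM_2-\log(qM_2)=qM_1$, which is at most $\frac{e}{e-1}M_1$. When $n$ is below the critical size $M$, observation alone confines the graph to $O(pn^2)$ candidate edges. Above it, a constant fraction of the true edges cannot be detected, even with all soft interventions and all hard interventions of bounded size. Detection is restored by experiments that randomize all but $M$ variables. For $n\gg M$, the optimal number of these is $(1+o(1))\,n/M$ for the directed edges and $(1+o(1))(n/M)^2$ for the confounders. The distributional lower bounds hold for every statistical method and every sample size.
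\end{abstract}

\section{Introduction}

Experiments are the main tool for resolving the causal questions that observation leaves open. A hard intervention detaches its target from all of its causes. A soft intervention replaces the mechanism of the target by another one with the same inputs. Soft interventions are often easier to perform, so it matters whether anything is lost by using them. If there are no latent variables and observational data are available, nothing is lost: the two kinds give the same equivalence classes \cite{hauser,yang}.

Latent confounders change this. Zhou, Elahi and Kocaoglu \cite{zhou} point to the graph $\{X\to Z\to Y,\ Z\leftrightarrow Y\}$. Adding $X\to Y$ changes no independence or invariance under soft interventions, whereas a hard intervention on $Z$ reveals the edge. Their simulations on at most six variables find smaller equivalence classes under hard interventions. They also give examples in which soft interventions do better, and suggest that a mixture may be more efficient than either kind. They leave open the problem of establishing conditions under which hard interventions are more informative.

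Small examples leave two questions unanswered. One is whether the edges missed by soft interventions are rare or make up much of a typical graph. The other is whether they are missed only by algorithms that test independences and invariances. Latent variable models also satisfy Verma constraints and inequalities \cite{verma,tian}, which a better method might exploit.

We answer both questions for random graphs. The deciding quantity is the number of variables that an experiment leaves \emph{free}, that is, without a hard intervention. Once this number passes a critical value, the confounders among the ancestors of a variable form a giant component. This component can imitate an edge from a constant fraction of the other variables. Soft interventions leave it intact, and so does a bounded number of hard targets. Our contributions are as follows.

\begin{itemize}
\item We give a graphical condition under which no statistical method can detect an edge from a given mixture of hard and soft interventions (Theorem~\ref{thm:shadow}).
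\item We find the critical number of free variables, both for constraint-based learning and for learning from full distributions (Theorem~\ref{thm:main}). The second exceeds the first by a factor of at most $e/(e-1)$.
\item We determine the optimal number of large hard interventions, including its leading constant. Adding arbitrarily many soft interventions and bounded hard interventions does not lower it (Corollary~\ref{cor:count}).
\end{itemize}

\textbf{Outline of the paper:} Section~\ref{sec:background} reviews background and earlier work. Section~\ref{sec:classes} defines the two notions of equivalence. Section~\ref{sec:edges} gives conditions for a single edge to be undetectable or excluded. Section~\ref{sec:random} states the thresholds, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}.

\section{Background and Related Works}\label{sec:background}

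\textbf{Causal graphs:} A causal graph is an acyclic directed mixed graph (ADMG) $\mcD$ on a set $\mV$ of $n$ variables. Each bidirected edge stands for an independent latent cause of its endpoints, which are called spouses. A pair may carry both a directed and a bidirected edge. Every vertex is its own ancestor. A \emph{district} is a connected component of the bidirected edges, and $\mcD[\mA]$ is the subgraph induced by $\mA$.

\textbf{Separation:} A walk between vertices outside $\mW$ is \emph{open} given $\mW$ if every collider on it lies in $\mW$ and every non-collider lies outside $\mW$. Two vertices are m-separated by $\mW$ if no open walk joins them. An \emph{inducing path} is a path whose interior vertices are all colliders and are all ancestors of an endpoint. Two vertices can be m-separated by some set exactly when no inducing path joins them \cite{verma,richardson}.

\textbf{Related works:} Interventional Markov equivalence with latents is studied in \cite{kocaoglu19} for soft interventions and in \cite{zhou} for hard ones. Designs for exact recovery of a worst-case graph are studied in \cite{hyttinen,kocaoglu17,addanki}. For random graphs, \cite{katz} bounds interventional class sizes without latents, and \cite{chevalley} studies orientation errors. The closest probabilistic result is that of Jahn, Eberhardt and Schulman \cite{jahn}. They count copies of the three-vertex example above to show that a uniformly random ADMG has an observational class of expected size at least $2^{n^2/168}$. We locate the density at which quadratic log-size first appears, allow interventions, and treat distributional equivalence.

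The closest structural result is that of Evans \cite{evans}, which builds on C-trees and arid graphs \cite{shpitser06,shpitser18}. Using sums modulo two along a pair of spanning trees, he characterizes when two variables can be equal while all others are independent. We use his construction as a communication channel, and Proposition~\ref{prop:linked} is an approximate and interventional version of his converse. Hiding information in the late digits of a continuous variable is an idea used in \cite{shah}, and the untestability of instruments for a continuous treatment is shown in \cite{gunsilius}. The new step in Theorem~\ref{thm:shadow} is to reproduce an arbitrary model in all experiments at once, when different experiments break different channels.

The growth of ancestor sets in random DAGs was analyzed in \cite{simon}. The mechanism behind $M_2$ resembles percolation on interdependent networks \cite{buldyrev}.

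\textbf{Notations:} Bold letters denote sets, $\log$ is the natural logarithm, and $\TV$ is total variation distance. A \emph{slot} is a possible edge $X\to Y$ or $X\leftrightarrow Y$. We write $\mcD+e$ and $\mcD-e$ for $\mcD$ with the slot $e$ filled and emptied. ``With high probability'' means with probability $1-o(1)$.

\section{Equivalence Classes under Mixed Interventions}\label{sec:classes}

\begin{definition}[Design]
An \emph{experiment} consists of a \emph{free set} $\mS\subseteq\mV$ and a label for each free variable. The variables outside $\mS$ are its \emph{hard targets} and are randomized independently. A label names an unknown mechanism, either the natural one or a soft intervention. A variable that has the same label in two experiments has the same mechanism in both. A \emph{design} is a finite list of experiments.
\end{definition}

Let $\mcD_\mS$ be $\mcD$ without the edges that have an arrowhead outside $\mS$. We say that $\mS$ \emph{exposes} a slot if an edge in that slot would survive in $\mcD_\mS$. Thus $\mS$ exposes $X\to Y$ if $Y\in\mS$, and exposes $X\leftrightarrow Y$ if $X,Y\in\mS$. Let $\mcD^+_\mS$ be $\mcD_\mS$ with a new parent $F_Z\to Z$ for each $Z\in\mV$.

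Constraint-based methods differ in which invariance tests they use. The next definition covers all of these choices.

\begin{definition}[Constraint-based equivalence]\label{def:one}
Given a design, $\sim_1$ denotes any equivalence relation on ADMGs with two properties.
\begin{enumerate}
\item[(C1)] If $\mcD^+_\mS$ and $\mcD'^+_\mS$ have the same m-separations for every free set $\mS$, then $\mcD\sim_1\mcD'$.
\item[(C2)] If $\mcD\sim_1\mcD'$, then $\mcD_\mS$ and $\mcD'_\mS$ have the same m-separations for every free set $\mS$.
\end{enumerate}
\end{definition}

The conditions of do-calculus are separations of $F$ nodes in the graphs $\mcD_\mS^+$. Hence the soft equivalence of \cite{kocaoglu19} is an example. So is the hard equivalence of \cite{zhou}, with independence tests allowed to involve the targets, as in the augmented graphs of that paper.

The second notion uses the entire distributions. Let the observed variables take values in $[0,1)$, and let hard targets be uniform. A mechanism is a conditional density of a variable given its parents and the latents of its bidirected edges. In a \emph{histogram model}, the latents take finitely many values, and each mechanism depends on only finitely many binary digits of its observed arguments, including the variable itself. The number of digits is unrestricted.

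\begin{definition}[Distributional equivalence]
Given a design, each histogram model of $\mcD$ generates a tuple of distributions, one per experiment. Let $\mcP(\mcD)$ be the closure of the set of these tuples in total variation. We write $\mcD\sim_2\mcD'$ if $\mcP(\mcD)=\mcP(\mcD')$.
\end{definition}

By uniform approximation, $\mcP(\mcD)$ contains every tuple generated by uniformly continuous mechanisms. For $i\in\{1,2\}$ we write $[\mcD]_i$ for the class of $\mcD$. An edge $e$ of $\mcD$ is \emph{$i$-undetectable} if $\mcD-e\sim_i\mcD$.

For $i=2$ this has a direct statistical meaning. Consider any procedure, at any sample size, that reports $e$ with probability at most $\alpha$ in every histogram model whose graph lacks $e$. The same bound holds for limits in total variation. So if $e$ is $2$-undetectable in $\mcD$, the procedure reports it with probability at most $\alpha$ under every tuple in $\mcP(\mcD)$, however strong the effect along $e$.

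\section{Undetectable and Excluded Edges}\label{sec:edges}

We first describe a structure that can imitate an edge. For a bidirected slot, fix which endpoint is called $Y$.

\begin{definition}[Shadow]
A \emph{$1$-shadow} of $X\to Y$ in $\mS$ is a set $\mC\subseteq\mS\setminus\{X\}$ containing $Y$ such that
\begin{enumerate}
\item $\mcD[\mC]$ is a single district;
\item every vertex of $\mC$ is an ancestor of $Y$ in $\mcD[\mS\setminus\{X\}]$;
\item $X$ has a child in $\mC\setminus\{Y\}$.
\end{enumerate}
It is a \emph{$2$-shadow} if condition 2 holds already in $\mcD[\mC]$. An $i$-shadow of $X\leftrightarrow Y$ is an $i$-shadow of $X\to Y$ such that $X$ also has a spouse in $\mC\setminus\{Y\}$.
\end{definition}

A shadow uses no edge between $X$ and $Y$. It remains a shadow when edges are added or $\mS$ is enlarged.

\begin{theorem}\label{thm:shadow}
Let $i\in\{1,2\}$ and let $\mcD+e$ be an ADMG. If $e$ has an $i$-shadow in every free set that exposes it, then $\mcD-e\sim_i\mcD+e$.
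\end{theorem}

The hypothesis does not mention the soft interventions, and the shadow may differ between experiments. For example, let $X\to Z_j\to Y$ and $Z_j\leftrightarrow Y$ for $j=1,2$. Then $\{Z_1,Y\}$ and $\{Z_2,Y\}$ are $2$-shadows of $X\to Y$. No design with at most one hard target per experiment can detect that edge.

Next we give a condition under which one experiment excludes an edge. For $\mR\subseteq\mS$, the \emph{closure} $\cl(\mR;\mS)$ is the largest set $\mC$ with $\mR\subseteq\mC\subseteq\mS$ in which every vertex has both a directed path and a bidirected path to $\mR$ inside $\mC$ \cite{shpitser18,evans}. It is obtained from $\mS$ by alternately keeping the ancestors of $\mR$ and keeping the districts that meet $\mR$.

\begin{definition}[Linked endpoints]\label{def:linked}
Fix a topological order of $\mcD$ and let $\mS$ expose $e$. Name the endpoints of $e$ so that $Y\in\mS$, and either $X\notin\mS$ or $X$ precedes $Y$. They are \emph{$1$-linked} in $\mS$ if an inducing path joins them in $\mcD_\mS$. They are \emph{$2$-linked} in $\mS$ if at least one of the following holds:
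\begin{enumerate}
\item[(L1)] $X$ has a child in $\cl(\{Y\};\mS\setminus\{X\})$;
\item[(L2)] $X\in\mS$, and $\cl(\{X,Y\};\mS)$ induces a single district.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:linked}
Suppose a free set $\mS$ exposes $e$ and the endpoints of $e$ are not $i$-linked in $\mS$. Then no member of $[\mcD]_i$ contains $e$.
\end{proposition}

If $e$ is $X\to Y$ and is absent from $\mcD$, then (L1) says exactly that $e$ has a $2$-shadow. So for a directed edge between different districts, the condition of Theorem~\ref{thm:shadow} with $i=2$ is also necessary.

\section{Learning Random Graphs by Combining Experiments}\label{sec:random}

\subsection{The Critical Sizes}

Order $\mV$ uniformly at random. Independently for each pair, insert the forward directed edge with probability $p$ and the bidirected edge with probability $q$. In this section $n\to\infty$, $p\to0$ and $0<q=O(p)$. The design may depend on $n,p,q$ but not on the graph. Put
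\begin{equation}\label{eq:M}
w=\frac{\log(1/p)}{p},\qquad M_1=\frac1q+w,\qquad M_2=\min_{x>0}\frac{x/q+w}{1-e^{-x}}.
\end{equation}
Going backwards from a vertex, it takes about $w$ positions before almost every vertex is an ancestor. It takes $1/q$ more before the ancestors contain a giant district. This explains $M_1$. A $2$-shadow of size $x/q$ must route its directed paths through vertices that have a spouse in it. These have density $1-e^{-x}$, which explains $M_2$.

Differentiation shows that the minimizer in \eqref{eq:M} satisfies $e^x=qM_2$. Substituting this value, and comparing with $x=1$, gives
\[
qM_2-\log(qM_2)=qM_1,\qquad M_1\le M_2\le\frac{e}{e-1}\,M_1.
\]
The upper bound is attained when $qw=e-2$.

\subsection{The Main Theorem}

Fix an integer $s\ge0$. A design is \emph{based on} a family $\mcS$ of sets if every member of $\mcS$ is a free set, and every free set arises from a member of $\mcS$ by deleting at most $s$ variables. We call the members of $\mcS$ \emph{settings}. Within one setting there may be any number of experiments, with arbitrary soft interventions and up to $s$ further hard targets each.

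Call directed edges type $1$ and bidirected edges type $2$. Let $\rho_r$ be the expected number of $i$-undetectable edges of type $r$, divided by the expected number of edges of type $r$.

\begin{theorem}\label{thm:main}
Fix $i,r\in\{1,2\}$ and $\varepsilon\in(0,1/3)$. Let $M=M_i$, and let the design be based on $k$ settings.
\begin{enumerate}
\item[(a)] Suppose a slot $e$ is exposed by a setting of size at most $(1-\varepsilon)M$. The probability that some member of $[\mcD]_i$ contains $e$ is $O(p)$. For $i=2$, the probability that this happens while the endpoints of $e$ are non-adjacent in $\mcD$ is $o(p)$. Both bounds are uniform in $e$.

If every $r$-element subset of $\mV$ lies in such a setting, then $\rho_r=O(p)$. If every pair does, then $\E\log|[\mcD]_i|=O(pn^2)$.
\item[(b)] Suppose $k=O(1+(n/M)^r)$, and at least $\varepsilon n^r$ of the $r$-element subsets of $\mV$ lie in no setting of size less than $(1+\varepsilon)M$. Then $\rho_r=\Omega(1)$ and $\E\log|[\mcD]_i|=\Omega(n^2)$.
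\item[(c)] Suppose $k=o(n/M)$. Then $\rho_1,\rho_2\to1$, and $n^{-2}\log_2|[\mcD]_i|\to1$ in probability. The same holds for every $k$ if $n/M\to\infty$ and the largest number of hard targets in an experiment is $o(n/M)$.
\end{enumerate}
\end{theorem}

There are at most $n!\,4^{\binom n2}=2^{(1+o(1))n^2}$ ADMGs. In case (c), therefore, the class is as large on the logarithmic scale as the set of all graphs. In case (a) with $i=2$ and all pairs covered, the class determines the skeleton up to $o(pn^2)$ spurious adjacencies in expectation. For $i=1$, the candidate edges in (a) are found by an ordinary skeleton search in each experiment.

Taking $\mcS=\{\mV\}$ gives the threshold at which large hard interventions become necessary.

\begin{corollary}\label{cor:soft}
Consider any design that includes observation and has at most $s$ hard targets per experiment. If $n\le(1-\varepsilon)M_i$, then $\rho_1,\rho_2=O(p)$ and $\E\log|[\mcD]_i|=O(pn^2)$. If $n\ge(1+\varepsilon)M_i$, then $\rho_1,\rho_2=\Omega(1)$ and $\E\log|[\mcD]_i|=\Omega(n^2)$.
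\end{corollary}

Above the threshold, the best designs cover the vertices, or the pairs, by settings of nearly critical size.

\begin{corollary}\label{cor:count}
Suppose $n/M_i\to\kappa\in(1,\infty]$.
\begin{enumerate}
\item[(a)] The least number of settings for which $\rho_1\to0$ is attainable is $\lceil\kappa\rceil$ if $\kappa$ is finite and not an integer. It is $(1+o(1))\,n/M_i$ if $\kappa=\infty$.
\item[(b)] If $\kappa=\infty$, the least number of settings for which $\rho_2\to0$ is attainable is $(1+o(1))(n/M_i)^2$. The same holds for the goal $\E\log|[\mcD]_i|=o(n^2)$.
\end{enumerate}
The upper bounds use one experiment per setting and no soft interventions.
\end{corollary}

To illustrate, let $p=a\log n/n$ and $q=d/n$ with $a>0$ and $d>1$ fixed. Soft and bounded hard interventions miss a constant fraction of the edges
\[
\text{for constraint-based methods if }\ \frac1a+\frac1d<1,
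\qquad
\text{for all methods if }\ \frac1a+\frac{1+\log d}{d}<1.
\]
Under the reverse strict inequalities, the undetectable fraction tends to zero. For $a=d$ we have $n/M_1\to d/2$ and $n/M_2\to d/3.146\ldots$. At $a=d=3$, constraint-based learning of the directed edges needs two settings, although the observational model already determines almost the whole skeleton. At $a=d=5$, constraint-based learning needs three settings and distributional learning needs two.

\section{Conclusion}\label{sec:conclusion}

In a random causal graph, hard interventions gain a leading-order advantage over soft ones at a sharp threshold. To obtain it efficiently, an experiment must randomize all but about $M$ variables. Soft interventions and bounded hard interventions change neither the threshold nor the optimal number of settings. Passing from independences and invariances to full distributions raises the critical size by a factor of at most $e/(e-1)$. Beyond that size, the missing edges cannot be detected without further assumptions on the mechanisms.

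\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof for Theorem~\ref{thm:shadow}}

We may assume that $e$ is absent from $\mcD$.

\textbf{Constraint-based equivalence.} This is the usual argument for inducing paths. Fix a free set $\mS$. If it does not expose $e$, then $(\mcD+e)^+_\mS=\mcD^+_\mS$. Otherwise, a shadow gives a path $X\ast\!\!\to Z_1\leftrightarrow\cdots\leftrightarrow Z_m\leftrightarrow Y$ in $\mcD_\mS$. Its first edge has the type of $e$, and each $Z_j$ is an ancestor of $Y$ in $\mcD_\mS$.

Given a conditioning set $\mW$, traverse this path as follows. Pass through each $Z_j\in\mW$. At a $Z_j\notin\mW$ that is an ancestor of $\mW$, descend to a first vertex of $\mW$ and return the same way. At the first $Z_j$ that is not an ancestor of $\mW$, if there is one, leave along a directed path to $Y$. The resulting walk has the same end marks as $e$, and none of its interior vertices blocks it. It can replace every occurrence of $e$ in an open walk. So $(\mcD+e)^+_\mS$ and $\mcD^+_\mS$ have the same m-separations, and (C1) applies.

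\textbf{Distributional equivalence.} Clearly $\mcP(\mcD)\subseteq\mcP(\mcD+e)$. For the converse, take a histogram model of $\mcD+e$. Choose a number of digits that suffices for all its mechanisms, and call these digits of a variable its \emph{head}. In every experiment, the remaining digits are independent fair bits, independent of the heads.

The \emph{message} $\mu$ is the head of $X$ if $e$ is directed, and the latent of $e$ if $e$ is bidirected. Encode it by $b$ bits followed by $\ell$ zeros, and regard it as an element of $\Gamma=\mathbb F_2^{b+\ell}$. We construct a model of $\mcD$ that delivers $\mu$ to $Y$.

\emph{Channels.} Let $\mS_1,\dots,\mS_t$ be the free sets that expose $e$, and choose a $2$-shadow in each. If $e$ is directed, let $\mC_j$ be the shadow in $\mS_j$, and call a chosen child of $X$ in $\mC_j\setminus\{Y\}$ its \emph{sender}. If $e$ is bidirected, let $\mC_j$ be the shadow together with $X$, and let $X$ be the sender. In this case $X$ draws $\mu$ privately from the law of the latent and uses it to generate its own head. In both cases $\mC_j\subseteq\mS_j$ and the sender knows $\mu$.

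Choose a bidirected spanning tree of $\mC_j$, and a child $\sigma_j(Z)\in\mC_j$ of each $Z\in\mC_j\setminus\{Y\}$. Append to the latent of each tree edge an independent uniform element of $\Gamma$, called its $j$-th \emph{pad}. After the head of each variable $Z$, reserve $t$ blocks of $b+\ell$ digits, and denote their contents by $B_{1,Z},\dots,B_{t,Z}$. For $Z\in\mC_j$ define
\begin{equation}\label{eq:channel}
H_{j,Z}=\sum_{Z':\,\sigma_j(Z')=Z}B_{j,Z'}+(\text{sum of the $j$-th pads at }Z)+\mu\cdot\mathbf 1\{Z\text{ is the sender of }\mC_j\}.
\end{equation}

\emph{Mechanisms.} Under each of its labels, $Z\in\mC_j\setminus\{Y\}$ writes $B_{j,Z}=H_{j,Z}$. All other digits after the heads are fresh fair bits. The variable $Y$ computes the values $H_{j,Y}$ and takes the first one that ends in $\ell$ zeros as the message. If there is none, it uses a default. The default is a fresh draw from the law of the latent when $e$ is bidirected, and is arbitrary otherwise. Heads are generated by the original mechanisms, with $Y$ using its version of the message. This is a histogram model of $\mcD$ that respects the labels.

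\emph{The extra digits are uniform.} Fix an experiment with free set $\mS$. Consider first the \emph{ideal} process, in which $Y$ is handed the true $\mu$. Here the heads and $\mu$ have their original law and are independent of the pads. Condition on them and on all digits of the hard targets. Formula \eqref{eq:channel} defines $H_{j,Z}$ also when $Z$ is a hard target, although it is then not written.

The map from the $j$-th pads to $(H_{j,Z})_{Z\in\mC_j\setminus\{Y\}}$ is a bijection. Indeed, these values determine all blocks in \eqref{eq:channel}, and hence the sum of the pads at each $Z\ne Y$. The sums determine the pads, by successively removing leaves of the tree other than $Y$. Both sides have $|\mC_j|-1$ coordinates. It follows that the $H_{j,Z}$ with $Z\neq Y$ are independent and uniform. So the ideal process has exactly the original observed distribution.

\emph{Decoding.} If $Y\notin\mS$, the real and ideal processes coincide. Suppose $Y\in\mS$, and sum \eqref{eq:channel} over $\mC_j$. Each pad appears twice, so
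\[
H_{j,Y}=\mu+\sum_{Z\in\mC_j\setminus\mS}\bigl(H_{j,Z}+B_{j,Z}\bigr).
\]
If $\mC_j\subseteq\mS$, this equals $\mu$. Otherwise it is uniform, and ends in $\ell$ zeros with probability $2^{-\ell}$.

If $\mS$ exposes $e$, some $\mC_j$ lies in $\mS$. Then $Y$ obtains $\mu$ with probability at least $1-t2^{-\ell}$. If $\mS$ does not expose $e$, then $e$ is bidirected and $X\notin\mS$. No $\mC_j$ lies in $\mS$, and no variable other than $Y$ uses $\mu$. We may then take $\mu$ to be the default draw of $Y$, and the same bound holds.

Run the real and ideal processes with the same randomness. They agree on the non-descendants of $Y$, hence on every $H_{j,Y}$, and they agree everywhere when $Y$ obtains $\mu$. Their distance is therefore at most $t2^{-\ell}$ in every experiment. Letting $\ell\to\infty$ and taking closures gives $\mcP(\mcD+e)\subseteq\mcP(\mcD)$. \qed

\subsection{Proof for Proposition~\ref{prop:linked}}

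Let $\mcD'$ contain $e$. For $i=1$, the endpoints can be separated in $\mcD_\mS$ but are adjacent in $\mcD'_\mS$. By (C2), $\mcD'\not\sim_1\mcD$.

Let $i=2$ and fix an experiment with free set $\mS$. Let $P^*$ be the distribution in which all digits are independent fair bits, except that the first digits of $X$ and $Y$ are equal. Using only the edge $e$, a histogram model of $\mcD'$ generates $P^*$ in this experiment. We show that models of $\mcD$ cannot approach $P^*$. By a small perturbation, it suffices to consider strictly positive mechanisms.

Fix such a model. For $\mA\subseteq\mS$, let $P_\mA$ be the distribution obtained by randomizing the variables outside $\mA$ and keeping the mechanisms of this experiment on $\mA$. Suppose $\mB\subseteq\mA$ is either closed under ancestors in $\mcD[\mA]$ or a union of districts of $\mcD[\mA]$. List $\mV\setminus\mA$ first. In the first case continue with $\mB$ and then $\mA\setminus\mB$, each in topological order. In the second case continue with $\mA$ in topological order. The factorization of Tian and Pearl \cite[Lemmas 1 and 2]{tian} states that the density of $P_\mB$ is
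\[
\prod_{Z\in\mB}P_\mA(z\mid\text{predecessors of }Z).
\]
Thus $P_\mB$ arises from $P_\mA$ by making the conditional law of each $Z\in\mA\setminus\mB$ uniform.

Suppose each such $Z$ is independent of its predecessors under $P^*$. By the triangle inequality, the $P_\mA$-average distance of its conditional law from uniform is at most $2\TV(P_\mA,P^*)$. Coupling $P_\mA$ and $P_\mB$ one variable at a time gives
\begin{equation}\label{eq:step}
\TV(P_\mB,P^*)\le(2n+1)\TV(P_\mA,P^*).
\end{equation}
The independence assumption holds unless we remove whichever of $X,Y$ is listed later.

If $X\in\mS$, first reduce $\mS$ to $\cl(\{X,Y\};\mS)$ by steps of these two kinds. They remove neither $X$ nor $Y$. Since (L2) fails, the district of $Y$ in this closure omits $X$. Pass to that district, which is allowed because $X$ precedes $Y$. Now, in either case, the current set contains $Y$ and not $X$. Reduce it to the closure $\mC$ of $\{Y\}$ within it. Then $\mC\subseteq\cl(\{Y\};\mS\setminus\{X\})$.

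Since (L1) fails, $X$ has no child in $\mC$. So $X$ is uniform and independent of $Y$ under $P_\mC$, and $\TV(P_\mC,P^*)\ge1/2$. At most $n$ steps removed a vertex. By \eqref{eq:step}, $\TV(P_\mS,P^*)\ge\frac12(2n+1)^{-n}$ for every model of $\mcD$. Hence $\mcP(\mcD')\ne\mcP(\mcD)$. \qed

\subsection{The Growth of Ancestor Sets}

In this and the next two subsections, the order of the vertices is fixed and arbitrary. Put $\pi_j=1-(1-p)^j$. For $t\ge w$ we have $pt\ge\log(1/p)$ and $pt\ge\log(pt)$. Adding these gives
\begin{equation}\label{eq:log}
2pt\ge\log t\qquad(t\ge w).
\end{equation}

\begin{lemma}\label{lem:anc}
For each $\delta\in(0,1)$ there is $c>0$ such that the following holds for large $n$. Let $\mR\neq\emptyset$ and $\mW$ be disjoint, let $\mA$ be the set of ancestors of $\mR$ in $\mcD[\mR\cup\mW]$, and let $K$ be a positive integer.
\begin{enumerate}
\item[(i)] If $|\mR|\le2$, $K\ge p^{\delta/2-1}$ and $|\mW|\le(1-\delta)(K+w)$, then $\Pr(|\mA|\ge K)\le\exp(-c\log^2(K+w))$.
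\item[(ii)] If $\mW$ precedes $\mR$ and $|\mW|\ge(1+\delta)(K+w)$, then $\Pr(|\mA|<K)\le\exp(-c\,\pi_{|\mR|}|\mW|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $K>|\mR|$. Scan $\mW$ backwards. When $j$ ancestors are known, counting $\mR$, the next vertex is an ancestor with probability at most $\pi_j$. Equality holds if $\mW$ precedes $\mR$. Let $T=\sum_{j=|\mR|}^{K-1}G_j$, where the $G_j$ are independent geometric variables with means $1/\pi_j$. Then $\Pr(|\mA|\ge K)\le\Pr(T\le|\mW|)$, with equality in case (ii).

With $\lambda=-\log(1-p)$ we have $1/\pi_j=1+1/(e^{\lambda j}-1)$. The function $1/(e^t-1)$ is $1/t+O(1)$ for $t\le1$ and $O(e^{-t})$ for $t\ge1$. Therefore
\begin{equation}\label{eq:mean}
\sum_{j=1}^{K-1}\frac1{\pi_j}=K+\frac1p\log\min(K,1/p)+O(1/p),
\end{equation}
and the error term is $o(w)$.

For (i), \eqref{eq:mean} gives $\E T-|\mW|\ge\delta(K+w)/3$. Moreover,
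\[
\sum_j\E(G_j-1)^2\le\sum_j\frac{2(1-\pi_j)}{\pi_j^2}\le\sum_{j\ge1}\frac2{(\lambda j)^2}\le\frac4{p^2}.
\]
A nonnegative variable $U$ satisfies $\E e^{-tU}\le\exp(-t\E U+t^2\E U^2/2)$ for $t\ge0$. Applying this to each $G_j-1$ gives $\Pr(T\le\E T-y)\le\exp(-p^2y^2/8)$. Now use \eqref{eq:log}.

For (ii), \eqref{eq:mean} gives $|\mW|=\beta\,\E T$ with $\beta\ge1+\delta/2$. Janson's inequality \cite[Theorem 2.1]{janson} states that $\Pr(T\ge\beta\,\E T)\le\exp(-\pi_*\E T\,(\beta-1-\log\beta))$, where $\pi_*$ is the least success probability. Here $\pi_*=\pi_{|\mR|}$, and $(\beta-1-\log\beta)/\beta$ is bounded below by a positive constant.
\end{proof}

\subsection{Below the Critical Size}

\begin{lemma}\label{lem:below}
Let $\mS$ expose $e$, with $|\mS|\le(1-\varepsilon)M_i$. The endpoints of $e$ are $i$-linked in $\mS$ with probability $O(p)$. For $i=2$, they are linked and non-adjacent with probability $o(p)$.
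\end{lemma}

\begin{proof}
Name the endpoints as in Definition~\ref{def:linked}.

\textbf{The case $i=1$.} Let $\mA$ be the set of ancestors of $\{X,Y\}\cap\mS$ in $\mcD[\mS]$. The interior of an inducing path in $\mcD_\mS$ lies in $\mA$. The path has an arrowhead at $Y$, because no child of $Y$ in $\mcD_\mS$ is an ancestor of $X$ or $Y$. So if the endpoints are linked, the district of $Y$ in $\mcD[\mA]$ contains $X$ or a child of $X$.

Let $K=\lceil(1-\varepsilon/2)/q\rceil$. Then $K=\Omega(1/p)$ and $|\mS|\le(1-\varepsilon/2)(K+w)$. Lemma~\ref{lem:anc}(i) gives $\Pr(|\mA|\ge K)=o(p)$. Condition on the directed edges and suppose $|\mA|<K$. A given vertex other than $Y$ lies in the district of $Y$ with probability at most
\[
\sum_{l\ge1}|\mA|^{l-1}q^l\le2q/\varepsilon .
\]
The part of $\mA$ that follows $X$ does not depend on the edges out of $X$. So the expected number of children of $X$ in $\mA$, on the event $|\mA|<K$, is at most $pK$. Counting the edge $X\to Y$ separately, the probability of being linked is at most
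\[
o(p)+p+(1+pK)\,2q/\varepsilon=O(p).
\]

\textbf{The case $i=2$.} Let $\mR\subseteq\mS$ have size $a\in\{1,2\}$. We bound the size of $\cl(\mR;\mS)$. Fix $K>a$ and put $\theta=1-(1-q)^K$. For a given $K$-element set $\mC\supseteq\mR$ to be the closure, three independent events must occur:
\begin{enumerate}
\item every vertex of $\mC$ has a bidirected path to $\mR$ inside $\mC$;
\item every vertex of $\mC\setminus\mR$ has a child in $\mC$;
\item no vertex of $\mS\setminus\mC$ has both a child and a spouse in $\mC$.
\end{enumerate}
The first event has probability at most $\theta^{K-a}$, by a coupling as in \cite{biskup}. Give each ordered pair in $\mC$ an independent coin with success probability $q$. Search outwards from $\mR$, using the coin $(Z,Z')$ to decide whether an unreached $Z$ is a spouse of a reached $Z'$. Each unordered pair is examined at most once, so the search has the correct law. Every reached $Z\notin\mR$ needs a success among its own coins, which proves the bound.

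Let $j(Z)$ be the number of vertices of $\mC$ after $Z$. We obtain
\begin{equation}\label{eq:first}
\Pr(\cl(\mR;\mS)=\mC)\le\prod_{Z\in\mC\setminus\mR}\theta\pi_{j(Z)}\prod_{Z\in\mS\setminus\mC}\bigl(1-\theta\pi_{j(Z)}\bigr).
\end{equation}
Let $f_K$ be the sum of the right side over all such $\mC$. We claim that
\begin{equation}\label{eq:sum}
\sum_{K>a}Kf_K=o(1).
\end{equation}

First let $K\ge p^{\varepsilon/4-1}$. Form $\mW$ by keeping each vertex of $\mS\setminus\mR$ independently with probability $\theta$. The right side of \eqref{eq:first} is exactly the probability that $\mC$ is the ancestor set of $\mR$ in $\mcD[\mR\cup\mW]$. So $f_K$ is the probability that this ancestor set has size $K$. Taking $x=-K\log(1-q)$ in \eqref{eq:M} gives $\theta M_2\le(1+o(1))(K+w)$. By Chernoff's bound, $|\mW|\le(1-\varepsilon/2)(K+w)$ except with probability $e^{-\Omega(K+w)}$. Lemma~\ref{lem:anc}(i) now gives $f_K\le\exp(-\Omega(\log^2(K+w)))$. Since $w\to\infty$, these terms contribute $o(1)$.

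Next let $K<p^{\varepsilon/4-1}$. The $l$-th last vertex of $\mC\setminus\mR$ has $\pi_{j(Z)}\le p(l+1)$. Hence
\[
f_K\le\frac{|\mS|^{K-a}}{(K-a)!}\,(\theta p)^{K-a}(K-a+1)!\le K(\theta p|\mS|)^{K-a}.
\]
We have $\theta\le Kq$ and $q|\mS|\le2(1+qw)=O(\log(1/p))$. So $\theta p|\mS|=O(p^{\varepsilon/4}\log(1/p))=o(1)$, uniformly in this range. This proves \eqref{eq:sum}.

The set $\cl(\{Y\};\mS\setminus\{X\})$ is independent of the edges out of $X$. By \eqref{eq:sum}, it has $o(1)$ vertices other than $Y$ in expectation. So (L1) holds without the edge $X\to Y$ with probability $o(p)$.

If (L2) holds without the edge $X\leftrightarrow Y$, the closure of $\{X,Y\}$ has size $K>2$ and is a single district. The coupling above, with the single root $Y$, improves the factor $\theta^{K-2}$ to $\theta^{K-1}$. The probability is therefore at most $\sum_{K>2}Kqf_K=o(q)=o(p)$. Finally, $X$ and $Y$ are adjacent with probability $O(p)$.
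\end{proof}

\subsection{Above the Critical Size}

We use three known facts about the random graph on $N\to\infty$ vertices with mean degree tending to $d>1$. Let $\theta>0$ solve $\theta=1-e^{-d\theta}$. With high probability:
\begin{enumerate}
\item[(G1)] one component has $(\theta+o(1))N$ vertices, and all others have $o(N)$ \cite{bjr};
\item[(G2)] after the deletion of any $s$ vertices, a component of $(\theta-o(1))N$ vertices remains \cite[Theorem 3.9]{bjr};
\item[(G3)] there is a path with $\Omega(N)$ vertices \cite{aks}.
\end{enumerate}

Let $X$ precede $Y$, and let $\mW$ be a set of vertices between them. Say that $\mW$ \emph{masks} $(X,Y)$ if $X\leftrightarrow Y$ has an $i$-shadow in $(\mW\setminus\mJ)\cup\{Y\}$ for every $\mJ\subseteq\mW$ with $|\mJ|\le s$. Such a shadow is also a shadow of $X\to Y$. Masking is an increasing event in the edges. For disjoint sets $\mW$ the masking events depend on disjoint sets of slots, so they are independent.

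\begin{lemma}\label{lem:above}
If $|\mW|\ge(1+\varepsilon)M_i$, then $\mW$ masks $(X,Y)$ with probability $\Omega(1)$.
\end{lemma}

\begin{proof}
Write $M=M_i$ and $\delta=\varepsilon/5$. We may assume $|\mW|=\lceil(1+\varepsilon)M\rceil$. If the lemma failed, the probability would tend to zero along a subsequence on which $qw$ converges in $[0,\infty]$. So assume that $qw$ converges.

\emph{Layers.} We choose a constant $x>0$ and put $\theta=1-e^{-x}$. For $i=1$, choose $x$ with $x/\theta=1+\delta$, and put $w'=w$. For $i=2$, put $w'=w/\theta$ and choose $x$ with $(x/q+w)/\theta\le(1+\delta)M$ for large $n$. A small $x$ works if $qw\to0$, and a large $x$ works if $qw\to\infty$. Otherwise take the limit of the minimizers in \eqref{eq:M}. In both cases $\mW$ contains four successive layers, from earliest to latest, with sizes
\[
|\mL_1|=\frac{x}{\theta q},\qquad|\mL_2|=\delta M,\qquad|\mL_3|=w'+\delta M,\qquad|\mL_4|=\delta M,
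\]
up to rounding. For $\mB\subseteq\mL_1$, call a vertex \emph{usable for $\mB$} if $i=1$, or if $i=2$ and it has a spouse in $\mB$. We reveal the edges in four steps. By \eqref{eq:log}, $pM\ge\frac12\log M\to\infty$.

\emph{Step 1.} Reveal the bidirected edges in $\mL_1$. Their mean degree tends to $x/\theta>1$. By (G1), with high probability the largest district $\mC_0$ has $(1+o(1))x/q$ vertices. Reveal the set $\mN$ of vertices of $\mL_2$ that are usable for $\mC_0$, without revealing their spouses. Each vertex belongs to $\mN$ independently with probability at least $\theta-o(1)$. So $|\mN|\ge\theta\delta M/2$ with high probability.

\emph{Step 2.} Reveal the directed edges from $\mL_1$ to $\mN$. Put $h=\theta\delta pM/4=\Omega(\log M)$. Each vertex of $\mL_1$ independently has at least $h$ children in $\mN$ with probability at least $1-\eta$, for a deterministic $\eta=o(1)$. Thin these vertices at random so that each vertex of $\mL_1$ is retained with probability exactly $1-\eta$. If Step 1 failed, use fresh coins instead. The retained set is then independent of the bidirected edges in $\mL_1$, so (G1)--(G3) apply to it.

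With high probability, its largest district $\mC_1$ lies in $\mC_0$ and has two further properties. First, for every $\mJ$ with $|\mJ|\le s$, the graph $\mcD[\mC_1\setminus\mJ]$ has a district $\mC_\mJ$ of size $(1-o(1))|\mC_0|$. Second, $\mC_1$ contains disjoint bidirected paths $\mB_0,\dots,\mB_s$ with $\Omega(1/q)$ vertices each.

\emph{Step 3.} With probability $\Omega(1)$, every $\mB_j$ contains a spouse of $Y$, a spouse of $X$ and a child of $X$. Here we use $p=\Omega(q)$. Split $\mL_4$ into $s+1$ nearly equal parts. Let $\mR_j$ be the set of parents of $Y$ in the $j$-th part that are usable for $\mB_j$. With high probability, each $\mR_j$ has $\Omega(pM)$ vertices.

\emph{Step 4.} Condition on a successful outcome of Steps 1--3, and fix $\mJ$ with $|\mJ|\le s$. Choose $j$ such that $\mB_j\cup\mR_j$ avoids $\mJ$. Then $\mB_j\subseteq\mC_\mJ$, because $\mB_j$ is connected and larger than $\mC_1\setminus\mC_\mJ$.

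Except with probability $e^{-\Omega(M)}$, at least $w+\theta\delta M/2$ vertices of $\mL_3\setminus\mJ$ are usable for $\mC_\mJ$. Let $\mA$ be the set of ancestors of $\mR_j$ in the graph induced by these vertices and $\mR_j$. Apply Lemma~\ref{lem:anc}(ii) with $K=\lceil\sqrt{\log(1/p)}/p\rceil=o(w)$. Since $\pi_{|\mR_j|}/p\to\infty$, we get $|\mA|\ge K$ except with probability $M^{-\omega(1)}$.

Let $\mN'$ consist of the vertices of $\mN\setminus\mJ$ that have a child in $\mA$ and are usable for $\mC_\mJ$. A vertex has such a child with probability at least $\pi_K=1-o(1)$. For $i=2$, its spouses in $\mC_0$ form a nonempty random set whose law is invariant under permutations of $\mC_0$. So it is usable for $\mC_\mJ$ with probability at least $|\mC_\mJ|/|\mC_0|=1-o(1)$. These events are independent over the vertices. Each vertex of $\mC_\mJ$ has at least $h-s$ children in $\mN\setminus\mJ$. Therefore all vertices of $\mC_\mJ$ have a child in $\mN'$, except with probability $|\mL_1|\,o(1)^{h-s}=M^{-\omega(1)}$.

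On these events, every vertex of $\mC=\mC_\mJ\cup\mN'\cup\mA\cup\{Y\}$ is an ancestor of $Y$ in $\mcD[\mC]$. For $i=1$, the set $\mC_\mJ\cup\{Y\}$ is then a $1$-shadow in $(\mW\setminus\mJ)\cup\{Y\}$. For $i=2$, every vertex of $\mC\setminus\mC_\mJ$ has a spouse in $\mC_\mJ$, so $\mC$ is a $2$-shadow. A union bound over the $O(M^s)$ choices of $\mJ$ completes the proof.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}

Call a slot \emph{compatible} if it is bidirected or points forward in the random order. Given the order, a compatible slot $e$ is filled with probability $p_e\in\{p,q\}$, independently of whether $\mcD-e\sim_i\mcD+e$. Let $u_e$ be the probability that $e$ is compatible and this equivalence holds. Then
\begin{equation}\label{eq:rho}
\rho_r=\binom n2^{-1}\sum_{e\text{ of type }r}u_e .
\end{equation}

\textbf{Part (a).} The bounds for a single slot follow from Proposition~\ref{prop:linked} and Lemma~\ref{lem:below}. If $\mcD-e\sim_i\mcD+e$, then some member of $[\mcD]_i$ contains $e$. Hence $u_e=O(p)$, and \eqref{eq:rho} bounds $\rho_r$. If all pairs are covered, the bound applies to every slot. Finally, $\log_2|[\mcD]_i|$ is at most the number of slots that are filled in some member.

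\textbf{Hidden slots.} Let $e$ be a compatible slot whose endpoint $X$ precedes its endpoint $Y$. Call $e$ \emph{hidden} if, for every setting $\mS$ that exposes it, the vertices of $\mS$ between $X$ and $Y$ mask $(X,Y)$. A hidden slot has a shadow in every free set that exposes it. So $\mcD-e\sim_i\mcD+e$ by Theorem~\ref{thm:shadow}. Shadows survive the addition of edges, so any collection of hidden slots can be filled one at a time without leaving the class. Thus
\begin{equation}\label{eq:size}
\log_2|[\mcD]_i|\ge\#\{\text{hidden slots that are empty in }\mcD\}.
\end{equation}
Given the order, whether $e$ is hidden is independent of whether it is filled.

Let $m=\lceil(1+\varepsilon/2)M\rceil$. By Lemma~\ref{lem:above}, any $m$ vertices between $X$ and $Y$ mask $(X,Y)$ with probability at least some constant $c\in(0,1)$. By independence of disjoint blocks, any $t$ vertices between them fail to mask $(X,Y)$ with probability at most
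\begin{equation}\label{eq:blocks}
(1-c)^{\lfloor t/m\rfloor}.
\end{equation}

\textbf{Part (b).} Call a setting \emph{large} if its size is at least $(1+\varepsilon)M$. For a large setting put $b_\mS=\lfloor|\mS|/((1+\varepsilon)M)\rfloor\ge1$. For each $r$-element set $\mT$ that lies only in large settings, put
\[
\Lambda(\mT)=\sum_{\mS\in\mcS:\ \mS\supseteq\mT}(1-c)^{b_\mS}.
\]
Each large setting contributes at most $|\mS|^r(1-c)^{b_\mS}=O(M^r)$ to $\sum_\mT\Lambda(\mT)$. Large settings exist only if $M\le n$, so this sum is $O(n^r)$. Hence there is a constant $\Lambda_0$ such that $\Lambda(\mT)\le\Lambda_0$ for at least $\varepsilon n^r/2$ of these sets. They give $\Omega(n^2)$ slots: all $X\to Y$ with $\mT=\{Y\}$ if $r=1$, and $X\leftrightarrow Y$ with $\mT=\{X,Y\}$ if $r=2$. Fix one of these slots. The settings that expose it are exactly those containing $\mT$.

Generate the order from independent uniform positions in $[0,1]$, and let $\eta=\varepsilon/20$. With probability $\eta^2$, the position of $X$ is below $\eta$ and that of $Y$ is above $1-\eta$. Condition on this. A large setting $\mS$ has at least $(1-3\eta)|\mS|\ge b_\mS m$ vertices between $X$ and $Y$, except with probability $e^{-\Omega(|\mS|)}$. Since $|\mS|\ge b_\mS M$ and $M\to\infty$, this probability is $o((1-c)^{b_\mS})$, uniformly in $\mS$. Its sum over the settings containing $\mT$ is $o(\Lambda_0)=o(1)$.

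Fix an order for which none of these exceptions occurs. Increasing events of independent edges are positively correlated \cite{harris}. By \eqref{eq:blocks}, the slot is hidden with probability at least
\[
\prod_{\mS\supseteq\mT}\bigl(1-(1-c)^{b_\mS}\bigr)\ge e^{-\Lambda_0/c},
\]
where we used $1-y\ge e^{-y/c}$ for $0\le y\le1-c$. So $\Omega(n^2)$ slots of type $r$ are each hidden with probability $\Omega(1)$. The claims follow from \eqref{eq:rho} and \eqref{eq:size}.

\textbf{Part (c).} Fix a setting $\mS$, a vertex $Y\in\mS$ and a vertex $X\ne Y$. For each $t$, the probability that $X$ precedes $Y$ with exactly $t$ vertices of $\mS$ between them is at most $1/|\mS|$. By \eqref{eq:blocks}, the probability that $X$ precedes $Y$ and these vertices fail to mask $(X,Y)$ is at most $m/(c|\mS|)$. Sum over $X$, $Y$ and $\mS$. The expected number of compatible slots that are not hidden is at most
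\begin{equation}\label{eq:count}
2knm/c=o(n^2).
\end{equation}
There are $n(n-1)$ compatible slots, and $\mcD$ fills $o(n^2)$ of them in expectation. The claims follow from \eqref{eq:rho}, \eqref{eq:size}, Markov's inequality and the bound on the number of ADMGs.

For the last assertion, fix $\eta>0$ and a pair with at least $\eta n$ vertices between them. With high probability, $\Omega(n/M)$ disjoint blocks of size $m$ mask this pair. Every experiment leaves one of these blocks entirely free. So both compatible slots of the pair have a shadow in every free set that exposes them. Only $O(\eta n^2)$ pairs are closer together. The same conclusions follow on letting $\eta\to0$. \qed

\subsection{Proof for Corollary~\ref{cor:count}}

Write $M=M_i$. For the upper bound in (a), partition $\mV$ into $\lceil n/\lfloor(1-\varepsilon)M\rfloor\rceil$ settings of size at most $(1-\varepsilon)M$, and apply Theorem~\ref{thm:main}(a). If $\kappa$ is finite and not an integer, this number is $\lceil\kappa\rceil$ for small $\varepsilon$ and large $n$.

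For the upper bound in (b), fix an integer $b\ge2$. Split $\mV$ into $N=(1+o(1))\,bn/((1-\varepsilon)M)$ groups of size at most $(1-\varepsilon)M/b$. By the theorem of Erd\H{o}s and Hanani \cite{eh}, as $N\to\infty$ the pairs of an $N$-element set can be covered by $(1+o(1))\binom N2/\binom b2$ subsets of size $b$. Take the corresponding unions of groups as settings. They cover all pairs of variables, and their number is
\[
(1+o(1))\,\frac{b}{(b-1)(1-\varepsilon)^2}\Bigl(\frac nM\Bigr)^2 .
\]
Apply Theorem~\ref{thm:main}(a). When $\kappa=\infty$, let $\varepsilon\to0$ and $b\to\infty$ sufficiently slowly in these constructions.

For the lower bounds, suppose $k\le(1-\eta)(n/M)^r$ along a subsequence, for some fixed $\eta>0$. This includes the case $r=1$ and $k<\lceil\kappa\rceil$. The settings of size less than $(1+\varepsilon)M$ contain at most $(1-\eta)(1+\varepsilon)^rn^r/r!$ subsets of size $r$. For small $\varepsilon$, at least $\varepsilon n^r$ subsets remain, and Theorem~\ref{thm:main}(b) applies. \qed

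\section{Further Discussion}

\subsection{Dense Graphs}

The simulations in \cite{zhou} use constant edge probabilities and two experiments with at most one target each. In that regime, hard and soft interventions both leave a class of maximal exponential order.

\begin{proposition}
Let $p,q\in(0,1]$ be constants, and let the design be based on $k=o(n)$ settings. Then $n^{-2}\log_2|[\mcD]_i|\to1$ in probability for $i=1,2$.
\end{proposition}

\begin{proof}
Fix $0<\eta<\min(p,q)$. Thin $\mcD$ at random to a subgraph $\mcD_0$ with both edge probabilities equal to $\eta$. A set of $s+1$ vertices between $X$ and $Y$ masks $(X,Y)$ in $\mcD_0$ if each of its vertices $Z$ satisfies $X\to Z\to Y$ and $X\leftrightarrow Z\leftrightarrow Y$. So \eqref{eq:blocks} holds for $\mcD_0$ with $m=s+1$ and $c=\eta^{4m}$.

By \eqref{eq:count}, with high probability $(1-\eta-o(1))n^2$ slots are hidden and empty in $\mcD_0$. Their shadows use only edges of $\mcD_0$. By Theorem~\ref{thm:shadow}, they can be filled or emptied arbitrarily in $\mcD$ without leaving the class. Let $\eta\to0$.
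\end{proof}

\subsection{Limitations and Future Work}

\paragraph{Limitations:} The upper bounds concern which edges can occur in the equivalence class. They do not give exact recovery, orientations, or bounds on sample size and running time. The lower bound for $\sim_2$ uses continuous variables and unrestricted mechanisms. Parametric assumptions or a fixed finite alphabet may make more edges detectable. The bounds for $\sim_1$ are purely graphical and do not depend on the state spaces.

\paragraph{Future Work:} Our designs are fixed in advance, and it is open how much adaptivity saves. The behavior at $n=(1+o(1))M_i$ and the regime $q\gg p$ also remain to be determined.

\end{document}
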